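# An All-or-Nothing Threshold for Learning Reserve Prices from Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sellers in second-price auctions rely on features to set reserve prices. Mohri and Muñoz Medina gave a fast exact algorithm for the best constant reserve on $m$ logged auctions, and a local-search method for linear and kernel predictors. We determine how far the latter can be improved. With $O(\log m/\log\log m)$ features, the revenue of the best linear predictor can be approximated to any fixed accuracy in polynomial time. With $(\log m)^{1+\epsilon}$ features, under the Exponential Time Hypothesis, no polynomial-time algorithm can guarantee to beat the best *constant* reserve by more than a factor $1+\epsilon$. This holds even when some linear predictor collects a $1-\epsilon$ fraction of the highest bids and earns $(1-\epsilon)\ln m$ times as much as any constant, which is essentially the largest gap possible. It also holds when the algorithm may return any polynomial of degree $m^{\epsilon/6}$. Without the restriction on the number of features, the same task is NP-hard.

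## 1 Introduction

An ad exchange knows a good deal about an impression before auctioning it, and its logs record what similar impressions fetched. A reserve price that uses this information can earn much more than a single price applied to all auctions.

Mohri and Muñoz Medina (2013) formulated the choice of such a reserve as a supervised learning problem. They proved generalization bounds, ruled out consistent convex surrogates, and solved the no-feature case in time $O(m\log m)$. For linear and kernel predictors they proposed a difference-of-convex (DC) method with no approximation guarantee. They observed that the number of local minima can be exponential in the number $d$ of features, and left open whether the structure of the problem allows something better. We ask how much of the value of the features an efficient algorithm can be guaranteed to recover.

The known lower bounds concern exact or nearly exact optimization. Huchette et al. (2020) excluded exact polynomial-time algorithms under the Exponential Time Hypothesis (ETH). Huh and Kandasamy (2025) proved hardness for affine pricing policies with an inverse-polynomial additive gap. Neither result excludes recovering 99% of the optimal revenue.

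More is known about single-minded item pricing (Guruswami et al., 2005), where the features are binary and the weights must be nonnegative. Chalermsook et al. (2012) showed that it is hard to approximate within $\log^{1-\epsilon}m$ unless NP has quasi-polynomial algorithms. Chalermsook et al. (2013) studied the dependence on the number $d$ of items. That dependence is gradual: splitting the items into small groups and pricing only the best group achieves the ratio $(\log m)^{\epsilon+o(1)}$ when $d=(\log m)^{1+\epsilon}$.

We show that reserve prices behave differently. As $d$ passes $(\log m)^{1\pm o(1)}$, the best efficiently achievable ratio jumps from arbitrarily close to $1$ to essentially $\ln m$. Above the threshold, the no-feature algorithm of Mohri and Muñoz Medina is an optimal approximation algorithm, including the leading constant. Polynomial kernels of very high degree do not help. For comparison, Bhattacharyya et al. (2018) proved NP-hardness of learning noisy halfspaces by polynomial thresholds of constant degree.

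The proof has two new steps. The first is a reduction from satisfiability to sparse solutions of real linear systems, with almost linearly many unknowns and a superlogarithmic gap. It builds on the encoding of Arora et al. (1997) and on the use of low-degree polynomials against cancellation by Dinur et al. (2003). Those reductions increase the size at least polynomially, which is too much to locate the threshold. The second step arranges the feature vectors so that a profitable polynomial has a gradient that nearly solves many equations of an underlying linear system.

Section 2 defines the problem. Section 3 proves the lower bounds, including versions for arbitrary bid distributions and for the DC objective. Section 4 gives the algorithm for the other side of the threshold.

## 2 Reserve price optimization problem

A sample $S$ consists of $m$ auctions $(\mathbf x_i,\mathbf b_i)$ with rational entries. Here $\mathbf x_i\in\mathbb R^d$, and a bid pair $\mathbf b=(b^{(1)},b^{(2)})$ satisfies $b^{(1)}\ge b^{(2)}\ge0$ and $b^{(1)}>0$. We write $|S|$ for the bit length of $S$ and $\log$ for the binary logarithm. A reserve $r\in\mathbb R$ earns
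$$\mathrm{Rev}(r,\mathbf b)=\max(r,b^{(2)})\,\mathbb 1_{r\le b^{(1)}} .$$
This quantity lies in $[0,b^{(1)}]$ and satisfies
$$\mathrm{Rev}(r',\mathbf b)\le \mathrm{Rev}(r,\mathbf b)+(r'-r)\qquad\text{for } r\le r'. \tag{1}$$
For a predictor $h\colon\mathbb R^d\to\mathbb R$, let $R(h)=\frac1m\sum_i\mathrm{Rev}(h(\mathbf x_i),\mathbf b_i)$. Define
$$R_k=\sup\{R(h): h\text{ a real polynomial of degree at most }k\},\qquad W=\frac1m\sum_i b_i^{(1)}.$$
Thus $R_0$ is the revenue of the no-feature algorithm, and $R_1$ is that of the best linear predictor with offset. Every predictor based on a polynomial kernel of degree $k$ earns at most $R_k$, whatever its norm. The following bound is folklore.

**Proposition 1.** *For every sample, $R_0\le R_1\le W\le(1+\ln m)R_0$.*

**Proof.** Only the last inequality needs an argument. If $v_i$ is the $i$th largest highest bid, the constant reserve $v_i$ shows that $R_0\ge iv_i/m$. Hence $W\le R_0\sum_{i\le m}1/i$. ∎

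## 3 Lower bounds

The *size* $n$ of a 3-CNF formula is its number of clauses, and is assumed large throughout. ETH implies that satisfiability cannot be decided in time $2^{o(n)}$ (Impagliazzo et al., 2001). Our reductions are deterministic, so they also apply to randomized algorithms under the randomized forms of the hypotheses.

**Theorem 2.** *Fix a rational $\epsilon\in(0,1)$ and consider the problem of distinguishing two kinds of samples.*

- *YES: $R_1\ge(1-\epsilon)W$ and $R_1\ge(1-\epsilon)(\ln m)R_0$.*
- *NO: $R_k\le(1+\epsilon)R_0$ for $k=\lceil m^{\epsilon/6}\rceil$.*

*This problem is NP-hard. Under ETH, it cannot be solved in time $2^{d^{1-\epsilon}}|S|^{O(1)}$, even on samples with $d\le(\log m)^{1+\epsilon}$.*

Consider an algorithm that outputs an efficiently evaluable polynomial of degree at most $k$. If it earned more than $(1+\epsilon)R_0$ on every YES sample, computing its revenue would solve this problem.

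We use two published tools. The first is a probabilistically checkable proof of almost linear size.

**Theorem 3** (Moshkovitz and Raz, 2010). *For some constant $\alpha\in(0,1)$, satisfiability has a polynomial-time nonadaptive verifier that uses $\log n+O(\log^{1-\alpha}n)$ random bits and reads $7$ symbols of a proof over an alphabet $\Sigma$ with $\log|\Sigma|=O(\log^{1-\alpha}n)$. A satisfiable formula has a proof that is always accepted. For an unsatisfiable formula, every proof is accepted with probability at most $2^{-\Omega(\log^\alpha n)}$.*

The second is a family of expanders (see Vadhan, 2012, Chapter 4). For some constant $D_0$, one can construct in polynomial time, on any number of vertices, an undirected $D_0$-regular multigraph whose walk matrix has nontrivial eigenvalues at most $1/2$ in absolute value. Its $a$th power has degree $D_0^a$ and eigenvalue bound $2^{-a}$. A walk of $s$ vertices with a uniform start misses a set of density $\mu$ with probability at most $(1-\mu/2)^s$.

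### 3.1 Sparse solutions

The standard encoding represents the answers to each test of the verifier by a table with a single entry equal to $1$. Linear constraints then make the marginals of the tables agree. With more than two queries, negative entries defeat this encoding. For example, $\mathbb 1_{001}+\mathbb 1_{010}-\mathbb 1_{011}$ has the same one-coordinate marginals as $\mathbb 1_{000}$. We add tables in which such cancellations rarely occur.

Let $g=2^{\lceil\log^{\alpha/2}n\rceil}$.

**Proposition 4.** *From a formula of size $n$, one can compute in polynomial time a dimension $d\le n^{1+o(1)}$, a list $\mathcal E$ of linear forms on $\mathbb R^d$ with coefficients in $\{0,\pm1\}$, a set $Z$ of coordinates, and an integer $K\geq 1$ with the following properties. Put $\tau=1/(8d^3)$.*

1. *If the formula is satisfiable, some $\mathbf w\in\{0,1\}^d$ with $w_1=1$ annihilates every form of $\mathcal E$ and has exactly $K$ nonzero coordinates in $Z$.*
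2. *Otherwise, for every $\mathbf w\in\mathbb R^d$ with $w_1=1$, either some form of $\mathcal E$ has absolute value at least $\tau$, or more than $gK$ coordinates in $Z$ do.*

**Proof.** Let $\Omega$ be the set of random strings of the verifier. For $\omega\in\Omega$, let $A_\omega\subseteq\Sigma^7$ be the set of accepted answer tuples that give equal answers to repeated positions. An *occurrence* is a pair $o=(\omega,j)\in\Omega\times[7]$. It belongs to the position read by the $j$th query of $\omega$.

Put $\theta=1/(2\cdot28^2g)$. On the occurrences of each position, place an expander with eigenvalue bound $\sqrt\theta$. All these graphs have the same degree $D=g^{O(1)}$. Denote the neighbors of $o$ by $o_1,\dots,o_D$.

Let $\kappa=\lceil\log D\rceil$ and fix distinct points $p_1,\dots,p_D\in\{0,1\}^\kappa$. Let $\mathbb F$ be the smallest field of characteristic two with at least $\max(|\Sigma|^7,28\kappa g+1)$ elements. Identify $\Sigma^7$ with a subset of $\mathbb F$.

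*Unknowns.* Besides $w_1$, the coordinates of $\mathbf w$ are the entries of three kinds of tables.

- Each $\omega$ has a *test table* with entries $z_\omega(a)$, for $a\in A_\omega$.
- Each occurrence $o$ and point $p\in\mathbb F^\kappa$ have a *point table* with entries $z_{o,p}(\sigma,y)$, for $(\sigma,y)\in\Sigma\times\mathbb F$.
- Each triple $\ell=(o,i,v)$, with $i\in[D]$ and $v\in\mathbb F^\kappa$, has a *line table*. Writing $o_i=(\omega,j)$, its entries $z_\ell(\phi)$ are indexed by the univariate polynomials $\phi$ over $\mathbb F$ of degree at most $\kappa$ with $\phi(0)\in A_\omega$.

Let $Z$ consist of all entries of line tables, and let $K$ be the number of line tables. Since
$$\kappa\log|\mathbb F|=O(\log^{1-\alpha/2}n+\log^\alpha n)=o(\log n),$$
we have $d=O(|\Omega|\,D\,|\mathbb F|^{2\kappa+1})\le n^{1+o(1)}$.

*Forms.* The list $\mathcal E$ contains the difference of the two sides of each equation below. Equation (2) is imposed for every $\omega$. Equations (3) and (4) are imposed for every $\ell=(o,i,v)$, with $o_i=(\omega,j)$.
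$$\sum_{a} z_\omega(a)=w_1, \tag{2}$$
$$\sum_{\phi:\,\phi(0)=a}z_\ell(\phi)=z_\omega(a)\qquad(a\in A_\omega), \tag{3}$$
$$\sum_{\phi:\,\phi(0)_j=\sigma,\ \phi(u)=y}z_\ell(\phi)=z_{o,\,p_i+uv}(\sigma,y)\qquad(u\in\mathbb F\setminus\{0\},\ \sigma\in\Sigma,\ y\in\mathbb F). \tag{4}$$

*Satisfiable case.* Fix a proof that is always accepted, and let $a_\omega$ be its answer tuple on $\omega$. For each $o$, choose a multilinear $f_o\colon\mathbb F^\kappa\to\mathbb F$ with $f_o(p_i)=a_\omega$ whenever $o_i=(\omega,j)$. Set $w_1=1$. Give each table a single nonzero entry, equal to $1$, at the following index:

- $a_\omega$ in the test table of $\omega$;
- $(\sigma,f_o(p))$ in the point table of $(o,p)$, where $\sigma$ is the proof symbol at the position of $o$;
- $u\mapsto f_o(p_i+uv)$ in the line table of $(o,i,v)$.

Since $o$ and $o_i$ belong to the same position, (2)–(4) hold.

*Unsatisfiable case.* Call an entry of a line table *visible* if its absolute value is at least $\tau$. Suppose that $w_1=1$, that every equation holds with error less than $\tau$, and that at most $gK$ entries are visible. We construct a proof that is accepted too often.

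By (2), we can fix for each $\omega$ a tuple $a_\omega\in A_\omega$ with $|z_\omega(a_\omega)|\ge(1-\tau)/d$. Give the occurrence $o=(\omega,j)$ the *color* $c(o)=(a_\omega)_j$. By (3), we can fix in each line table a polynomial $\phi_\ell$ such that
$$\phi_\ell(0)=a_\omega,\qquad |z_\ell(\phi_\ell)|\ge\frac1{2d^2}=4d\tau .$$
Let $V_\ell$ be the number of visible entries of the table $\ell$, and define
$$\Gamma(o,p)=\{\sigma:\ |z_{o,p}(\sigma,y)|\ge2d\tau\text{ for some }y\}.$$

Draw $\ell=(o,i,v)$ and $u\ne0$ uniformly and independently, and set $p=p_i+uv$. Then $o$, $i$ and $p$ are independent and uniform, and $\mathbb E V_\ell\le g$.

By (4), every entry of $z_{o,p}$ of absolute value at least $2d\tau$ has a visible term in its sum. Different entries have disjoint sums, so $|\Gamma(o,p)|\le V_\ell$.

Suppose next that no other visible polynomial of the table agrees with $\phi_\ell$ at $u$. Then (4) gives
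$$|z_{o,p}(c(o_i),\phi_\ell(u))|\ge4d\tau-d\tau-\tau\ge2d\tau,$$
so $c(o_i)\in\Gamma(o,p)$. Two distinct polynomials of degree at most $\kappa$ agree at no more than $\kappa$ points. Therefore
$$\mathbb E|\Gamma(o,p)|\le g,\qquad \mathbb P[c(o_i)\notin\Gamma(o,p)]\le\frac{\kappa g}{|\mathbb F|-1}\le\frac1{28}. \tag{5}$$

Call an occurrence *light* if less than a $\theta$ fraction of the occurrences of its position share its color. Let $\nu_o(\sigma)$ be the fraction of indices $i$ for which $o_i$ is light and has color $\sigma$. Within one position, consider a color $\sigma$ of density $\mu<\theta$. The eigenvalue bound shows that the mean of $\nu_o(\sigma)^2$ over the occurrences of that position is at most $\mu^2+\theta\mu\le2\theta\mu$. Summing over colors and averaging over positions gives $\mathbb E\sum_\sigma\nu_o(\sigma)^2\le2\theta$. By Cauchy–Schwarz,
$$\mathbb P[o_i\text{ is light and }c(o_i)\in\Gamma(o,p)]=\mathbb E\sum_{\sigma\in\Gamma(o,p)}\nu_o(\sigma)\le\sqrt{g\cdot2\theta}=\frac1{28}.$$
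The occurrence $o_i$ is uniform. Together with (5), this shows that at most $1/14$ of all occurrences are light. Hence at least half of the strings $\omega$ have no light occurrence.

Now give each queried position, independently, the color of a uniformly chosen occurrence of it. A string $\omega$ with no light occurrence reads $a_\omega$ with probability at least $\theta^7$. Some proof is thus accepted with probability at least $\theta^7/2=2^{-O(\log^{\alpha/2}n)}$. This contradicts Theorem 3. ∎

### 3.2 Linear equations

We next turn the gap in sparsity into a gap in the fraction of satisfied equations. This step is standard. Random combinations of equations are used in this way by Feldman et al. (2009) and by Guruswami and Raghavendra (2009), whose derandomization we follow.

**Proposition 5.** *There is a constant $C$ with the following property. Given a formula of size $n$ and a power of two $\delta\in[n^{-3},1/2]$, one can compute a list $\Xi$ of integer vectors in $\mathbb R^d$, with $d$ as in Proposition 4, such that:*

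1. *If the formula is satisfiable, some $\mathbf w\in\{0,1\}^d$ with $w_1=1$ has $\xi\cdot\mathbf w=0$ for all but a $1/\log n$ fraction of the $\xi\in\Xi$.*
2. *Otherwise, every $\mathbf w\in\mathbb R^d$ has $|\xi\cdot\mathbf w|<|w_1|$ for at most a $\delta$ fraction of the $\xi\in\Xi$.*

*The entries are at most $n^C$ in absolute value. The length of $\Xi$ and the running time are at most $n^C2^{C\log^2(1/\delta)}$.*

**Proof.** Let $\rho$ be the power of two in $[2/(gK),4/(gK))$. Select the coordinates of $Z$ pairwise independently, each with probability $\rho$. Let $Y$ be the sum of all forms of $\mathcal E$ and all selected coordinates, each multiplied by a random sign. The signs are uniform, four-wise independent, and independent of the selection. The usual constructions generate $Y$ from a uniform seed in a set of polynomial size.

Take an expander walk of $s=\lceil22\ln(2/\delta)\rceil$ seeds, giving forms $Y_1,\dots,Y_s$. Draw $c_1,\dots,c_s$ independently and uniformly from $[2/\delta]$, and define $\xi$ by
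$$\xi\cdot\mathbf w=\frac4\tau\sum_{i=1}^sc_iY_i(\mathbf w).$$
Let $\Xi$ list all outcomes, with multiplicity. The stated size bounds follow.

In the satisfiable case, take $\mathbf w$ from Proposition 4. Each $Y_i(\mathbf w)$ is nonzero with probability at most $\rho K\le4/g$, and $4s/g\le1/\log n$.

In the unsatisfiable case, the claim is trivial if $w_1=0$. By scaling, assume $w_1=1$. With probability at least $1/2$, some term of $Y(\mathbf w)$ has absolute value at least $\tau$. Indeed, either a form of $\mathcal E$ is such a term, or the number of selected coordinates of that size has mean at least $2$ and variance at most its mean, and Chebyshev's inequality applies.

Given such a selection, $\mathbb EY^2\ge\tau^2$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives $|Y|\ge\tau/2$ with probability at least $3/16$. Thus at least $3/32$ of the seeds have $|Y|\ge\tau/2$. The walk misses them with probability at most $(1-3/64)^s\le\delta/2$.

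Finally, suppose $|Y_i(\mathbf w)|\ge\tau/2$ and fix all coefficients other than $c_i$. Consecutive values of $c_i$ change $\xi\cdot\mathbf w$ by at least $2$. At most one of them gives $|\xi\cdot\mathbf w|<1$, and it is drawn with probability $\delta/2$. ∎

### 3.3 Polynomial predictors

The next theorem attaches hard features to *any* list of bids. The highest bid is written along the first coordinate vector $\mathbf e_1$ and then masked by multiples of a vector of $\Xi$, at many scales. A polynomial that stays bounded at enough scales must be nearly constant in the masking direction. Proposition 5 then applies to its gradient.

**Theorem 6.** *Let a formula and $\delta$ be as in Proposition 5. Let $k\ge1$, and take any list of $N$ integer bid pairs with $1\le b^{(1)}\le M$. Put $J=(k+1)/\delta$. One can compute a sample of $m=NJ^2|\Xi|$ auctions with $d\le n^{1+o(1)}$ integer features, in which each member of the list is used equally often, such that:*

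1. *If the formula is satisfiable, $R_1\ge(1-\delta)(1-1/\log n)W$.*
2. *Otherwise, $R_k\le R_0+3\delta W$.*

*The running time is polynomial in $n$, $m$ and $\log M$.*

**Proof.** Put $T=J^2M$ and $B=T^{5k}$. For each member $\mathbf b$ of the list, each $\xi\in\Xi$ and each $i,j\in[J]$, create an auction with bids $\mathbf b$ and features
$$\mathbf x=\beta\,\mathbf e_1+B^j\xi,\qquad\text{where }\beta=J^2b^{(1)}-i\in[0,T].$$
We call these auctions the *copies* of $\mathbf b$. Their features have $O(Jk\log T+\log n)$ bits each.

In the satisfiable case, take $\mathbf w$ from Proposition 5 and let $h(\mathbf x)=\mathbf w\cdot\mathbf x/J^2$. Whenever $\xi\cdot\mathbf w=0$, the reserve is $b^{(1)}-i/J^2$ and earns at least $(1-\delta)b^{(1)}$. This proves the first claim.

Now suppose the formula is unsatisfiable, and let $h$ have degree at most $k$. Write
$$q(\beta)=h(\beta\mathbf e_1),\qquad r(\beta,\xi,j)=h(\beta\mathbf e_1+B^j\xi),\qquad \eta=(k+1)4^kM/B .$$
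Since $(k+1)^3M\le\delta^3T^2$ and $4^k\le T^k$, we have
$$(k+1)^2T^{2k}\eta\le\delta/2. \tag{6}$$

Call a triple $(\beta,\xi,j)$, and any auction built from it, *in range* if $r(\beta,\xi,j)\in[0,M]$. Call it *flat* if it is in range and $(\beta,\xi,j')$ is also in range for at least $k+1$ indices $j'>j$. There are three kinds of auctions.

- An auction that is out of range earns at most $b^{(2)}=\mathrm{Rev}(0,\mathbf b)$.
- For each $(\beta,\xi)$, at most $k+1=\delta J$ indices $j$ are in range but not flat. Such auctions contribute at most $\delta W$ to $R(h)$.
- A flat triple satisfies
$$|r(\beta,\xi,j)-q(\beta)|\le\eta\qquad\text{and}\qquad|\xi\cdot\nabla h(\beta\mathbf e_1)|\le\eta. \tag{7}$$

To prove (7), take in-range indices $j_0<\dots<j_k$, all larger than $j$. Let $f(u)=h(\beta\mathbf e_1+uB^{j_0}\xi)$. Then $|f|\le M$ at the points $1,B^{j_1-j_0},\dots,B^{j_k-j_0}$. By Lemma 11(a) in the appendix, the absolute values of the coefficients of $f$ sum to at most $B\eta$. The first inequality follows because $q(\beta)=f(0)$, $r(\beta,\xi,j)=f(B^{j-j_0})$ and $B^{j-j_0}\le1/B$. The second follows from $f'(0)=B^{j_0}\,\xi\cdot\nabla h(\beta\mathbf e_1)$.

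*Case 1: fewer than $k$ integers $\beta\in[0,T]$ satisfy $|q'(\beta)|\le\eta$.* For any other integer $\beta\in[0,T]$, the vector $\mathbf w=\nabla h(\beta\mathbf e_1)$ has $|w_1|=|q'(\beta)|>\eta$. By (7) and Proposition 5, at most a $\delta$ fraction of the $\xi$ appear in a flat triple with that $\beta$.

The copies of each $\mathbf b$ use $J$ distinct values of $\beta$ equally often. Hence at most a fraction $k/J+\delta\le2\delta$ of them are flat. Adding the three kinds of auctions gives $R(h)\le R_0+3\delta W$.

*Case 2: at least $k$ such integers exist.* By Lemma 11(b), $|q'|\le kT^{k-1}\eta$ on $[0,T]$. Together with (7), this shows that every flat triple satisfies
$$|r(\beta,\xi,j)-q(0)|\le(k+1)T^k\eta .$$
Split the sample into blocks according to $(\xi,j)$. Each block has the same distribution of bids as the whole sample.

Suppose a block has at least $k+1$ distinct flat values of $\beta$. Apply Lemma 11(b) to $\beta\mapsto r(\beta,\xi,j)-q(0)$. By (6), every reserve in the block is within $\delta/2$ of $q(0)$. Comparing with the constant reserve $q(0)-\delta/2$ through (1), the mean revenue of the block is at most $R_0+\delta\le R_0+\delta W$.

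In any other block, at most $k$ of the $J$ copies of each $\mathbf b$ are flat. Its flat and out-of-range auctions therefore contribute at most $\delta W+R_0$ to its mean revenue.

Averaging over blocks and adding the auctions that are in range but not flat gives $R(h)\le R_0+2\delta W$. ∎

**Proof (of Theorem 2).** Let $N$ be a power of two with $n^{12C/\epsilon}\le N\le2^n$. Use the bid pairs $(\lfloor N/i\rfloor,0)$ for $i\in[N]$. A reserve $r>0$ is met by at most $N/r$ of them, and the reserve $1$ is met by all. Thus
$$R_0=1,\qquad \ln N-1\le W\le\ln N+1.$$

Apply Theorem 6 with degree $\lceil N^{\epsilon/3}\rceil$ and with $\delta$ the largest power of two not exceeding $1/\log^2N$. Then
$$N\le m\le N^{1+2\epsilon/3+o(1)}\,n^C\le N^{1+\epsilon}.$$
In particular, $\lceil m^{\epsilon/6}\rceil\le\lceil N^{\epsilon/3}\rceil$.

A satisfiable formula gives $R_1\ge(1-o(1))W\ge(1-o(1))\ln m/(1+\epsilon)$. This is a YES sample, since $1/(1+\epsilon)>1-\epsilon$. An unsatisfiable formula gives a NO sample, since $3\delta W=o(1)$.

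With the smallest admissible $N$, the reduction takes polynomial time. This proves NP-hardness. With $N=2^{\lceil n/\log n\rceil}$, it takes time $2^{o(n)}$, and $d\le n^{1+o(1)}\le(\log m)^{1+\epsilon}$. Moreover $d^{1-\epsilon}=o(n)$. An algorithm with the stated running time would therefore decide satisfiability in time $2^{o(n)}$. ∎

Since the list in Theorem 6 is arbitrary, the difficulty does not come from heavy-tailed bids.

**Corollary 7.** *Fix $\epsilon>0$, an integer $c\ge1$, and any finitely supported distribution of integer bid pairs with rational probabilities. Consider polynomial-time learners that receive i.i.d. auctions with this bid distribution and output an efficiently evaluable polynomial of degree at most $d^c$. Unless $\mathrm{NP}=\mathrm{RP}$, no such learner attains expected revenue $R_0+\epsilon W$ with probability $2/3$ whenever a linear predictor attains $(1-\epsilon)W$.*

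**Proof.** Apply Theorem 6 with $k=d^c$ and a constant $\delta<\epsilon/3$. Run the learner on the uniform distribution over the resulting sample. Accept the formula if the output earns at least $R_0+\epsilon W$. A satisfiable formula is accepted with probability at least $2/3$, and an unsatisfiable one never is. ∎

### 3.4 Linear predictors and the surrogate loss

For linear predictors, small integers suffice, and it is hard to decide whether the features help at all.

**Proposition 8.** *Theorem 2 remains true if the NO condition is replaced by $R_1=R_0$ and all features and bids are required to be integers of absolute value at most $m^4$.*

**Proof.** Take $N$, $\delta$ and the bids from the proof of Theorem 2, but raise the top bid from $N$ to $N+1$. Then $R_0=1+1/N$. For each bid $b$ of the list, each $\xi\in\Xi$ and each $j\in[1/\delta]$, create an auction with bids $(b,0)$ and features
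$$\mathbf x=b\,\mathbf e_1+4N^3j\,\xi .$$
The entries are at most $N^4\le m^4$, and $m\le N^{1+\epsilon}$. In the satisfiable case, the predictor $\mathbf w\cdot\mathbf x$ from Proposition 5 earns at least $(1-1/\log n)W$. The sample is then a YES sample, as before.

In the unsatisfiable case, let $h(\mathbf x)=w_0+\mathbf w\cdot\mathbf x$. In the block $(\xi,j)$, the bid $b$ faces the reserve $w_1b+c_j$, where $c_j=w_0+4N^3j\,\xi\cdot\mathbf w$.

Suppose first that $|w_1|\le N^{-2}$. A block in which no bid other than the top one pays earns at most $N+1$ in total. In any other block, let $b'$ be the smallest bid that pays a positive amount. At most $N/b'$ bids pay, and each pays at most $b'+|w_1|N$. The total is again at most $N+1$. Hence $R(h)\le R_0$.

Suppose next that $|w_1|>N^{-2}$. A block earns nothing unless $c_j$ lies in a fixed interval of length $2N+4N|w_1|<4N^3|w_1|$. If $|\xi\cdot\mathbf w|\ge|w_1|$, this happens for at most one $j$. By Proposition 5, $R(h)\le2\delta W<R_0$. ∎

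The DC method of Mohri and Muñoz Medina seeks to maximize $-\sum_iL_\gamma(\mathbf w\cdot\mathbf x_i,\mathbf b_i)$ subject to $\|\mathbf w\|\le\Lambda$, where
$$-L_\gamma(r,\mathbf b)=\mathrm{Rev}(r,\mathbf b)+\tfrac1\gamma\big((1+\gamma)b^{(1)}-r\big)\mathbb 1_{b^{(1)}<r\le(1+\gamma)b^{(1)}} .$$

**Corollary 9.** *Fix $\gamma>0$ and $\Lambda\ge1$. Approximating this maximum within a factor smaller than $(1-\epsilon)\ln m/(1+\gamma)$ is NP-hard. Under ETH, it is impossible in polynomial time even when $d\le(\log m)^{1+\epsilon}$.*

**Proof.** The quantity $-L_\gamma(r,\mathbf b)$ vanishes for $r>(1+\gamma)b^{(1)}$ and is at most $\max(r,b^{(2)})$ otherwise. Hence
$$\mathrm{Rev}(r,\mathbf b)\le-L_\gamma(r,\mathbf b)\le(1+\gamma)\,\mathrm{Rev}\big(r/(1+\gamma),\mathbf b\big).$$
Multiply the features of Proposition 8 by $d$, so that the predictor of the satisfiable case has norm at most $1$. The maximum is then at least $(1-\epsilon)(\ln m)\,mR_0$ in that case, and at most $(1+\gamma)\,mR_0$ in the other. ∎

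## 4 Algorithm

Below the threshold, subsampling followed by enumeration solves the problem. Running times of the form $(\log m)^{O(d)}$ are known for nonnegative item prices (Hartline and Koltun, 2005; Chalermsook et al., 2013). The argument here allows signed weights and second bids, and imposes no norm constraint.

**Theorem 10.** *For $m\ge2$ and $\epsilon\in(0,1)$, a randomized algorithm finds, with probability at least $2/3$, a linear predictor with offset whose revenue is at least $(1-\epsilon)R_1$. It runs in time $O(\epsilon^{-1}\log m)^{2d+2}\,|S|^{O(1)}$. This is polynomial for fixed $\epsilon$ and $d=O(\log m/\log\log m)$.*

**Proof.** Append a constant feature and put $d'=d+1$. Draw the index $i$ with probability $b_i^{(1)}/(mW)$. The function
$$f_{\mathbf w}(i)=\mathrm{Rev}(\mathbf w\cdot\mathbf x_i,\mathbf b_i)/b_i^{(1)}$$
takes values in $[0,1]$ and has mean $R(\mathbf w)/W$.

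For fixed $i$ and $y$, whether $f_{\mathbf w}(i)>y$ is determined by the signs of two affine functions of $\mathbf w$. For $s\ge d'$, any $2s$ affine functions on $\mathbb R^{d'}$ have $O(s/d')^{d'}$ sign patterns. The class of the $f_{\mathbf w}$ therefore has pseudo-dimension $O(d')$.

Put $\epsilon'=\epsilon/(2+2\ln m)$. By the uniform convergence bound for the pseudo-dimension (Li et al., 2001), $s=O(d'/\epsilon'^2)$ draws estimate all the means within $\epsilon'$, with probability at least $2/3$. On that event, an exact maximizer of the estimate earns at least $R_1-2\epsilon'W$. By Proposition 1, this is at least $(1-\epsilon)R_1$.

It remains to maximize $\sum_i f_{\mathbf w}(i)$ over the $s$ draws. Given any $\mathbf w$, let $I$ be the set of draws that it sells. Consider
$$P=\{\mathbf v:\mathbf v\cdot\mathbf x_i\le b_i^{(1)}\text{ for all } i\in I\},\qquad \Phi(\mathbf v)=\sum_{i\in I}\max(\mathbf v\cdot\mathbf x_i,b_i^{(2)})/b_i^{(1)}.$$
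On $P$, the function $\Phi$ is convex, bounded above, and at most the objective, with equality at $\mathbf w$. A convex function that is bounded above on a polyhedron is nonincreasing along its recession directions. It therefore attains its maximum on a minimal face, and is constant on that face.

A minimal face of $P$ is the solution set of at most $d'$ equations $\mathbf v\cdot\mathbf x_i=b_i^{(1)}$. It thus suffices to try one solution of each consistent system of this form. There are at most $(es/d')^{d'}=O(1/\epsilon')^{2d'}$ such systems. ∎

## 5 Conclusion

Under ETH, the approximability of linear reserve prices changes abruptly at $(\log m)^{1\pm o(1)}$ features. Below that point, nearly all of the optimal revenue can be obtained efficiently. Above it, no efficient replacement for the DC method, with linear or polynomial-kernel predictors, has an asymptotically better worst-case ratio than ignoring the features. Guarantees that explain the method's empirical success must therefore use assumptions on the features.

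Two questions remain. We do not determine the ratio inside the window between $\log m/\log\log m$ and $(\log m)^{1+o(1)}$ features. Our lower bounds also do not cover arbitrary nonpolynomial predictors.

## References

- S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.
- A. Bhattacharyya, S. Ghoshal, R. Saket. Hardness of learning noisy halfspaces using polynomial thresholds. *COLT*, 2018.
- P. Chalermsook, J. Chuzhoy, S. Kannan, S. Khanna. Improved hardness results for profit maximization pricing problems with unlimited supply. *APPROX*, 2012.
- P. Chalermsook, B. Laekhanukit, D. Nanongkai. Independent set, induced matching, and pricing: connections and tight (subexponential time) approximation hardnesses. *FOCS*, 2013. arXiv:1308.2617.
- I. Dinur, G. Kindler, R. Raz, S. Safra. Approximating CVP to within almost-polynomial factors is NP-hard. *Combinatorica*, 2003.
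- V. Feldman, P. Gopalan, S. Khot, A. K. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Comput.*, 2009.
- V. Guruswami, J. Hartline, A. Karlin, D. Kempe, C. Kenyon, F. McSherry. On profit-maximizing envy-free pricing. *SODA*, 2005.
- V. Guruswami, P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM J. Comput.*, 2009.
- J. Hartline, V. Koltun. Near-optimal pricing in near-linear time. *WADS*, 2005.
- J. Huchette, H. Lu, H. Esfandiari, V. Mirrokni. Contextual reserve price optimization in auctions via mixed-integer programming. *NeurIPS*, 2020. arXiv:2002.08841.
- J. S. Huh, K. Kandasamy. Strategy-robust online learning in contextual pricing. arXiv:2511.19842, 2025.
- R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. *JCSS*, 2001.
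- M. Mohri, A. Muñoz Medina. Learning algorithms for second-price auctions with reserve. arXiv:1310.5665, 2013.
- D. Moshkovitz, R. Raz. Sub-constant error probabilistically checkable proof of almost-linear size. *Computational Complexity*, 2010.
- S. Vadhan. Pseudorandomness. *Foundations and Trends in Theoretical Computer Science*, 2012.

## Appendix A. Interpolation lemma

**Lemma 11.** *Let $f$ be a real univariate polynomial of degree at most $k\ge0$, with $|f|\le A$ at points $u_0<\dots<u_k$.*

*(a) If $u_0\ge1$ and $u_{i+1}\ge2u_i$ for all $i$, the absolute values of the coefficients of $f$ sum to at most $(k+1)4^kA$.*

*(b) If the $u_i$ are integers in $[0,T]$, then $|f|\le(k+1)T^kA$ on $[0,T]$.*

**Proof.** By Lagrange's formula,
$$f(u)=\sum_{i=0}^kf(u_i)\prod_{l\ne i}\frac{u-u_l}{u_i-u_l}.$$
For (a), the sum of the absolute values of the coefficients is a submultiplicative norm. Each factor has norm $(1+u_l)/|u_i-u_l|\le2u_l/(u_l/2)=4$. For (b), each factor has absolute value at most $T$ on $[0,T]$. ∎
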